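# On the Exact Conditions for Convergence of Smooth Penalty and Barrier Algorithms for Faithfully Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smoothing functions $\phi$ for which the whole sequence generated by the smooth penalty algorithm of Liu, Wang, and Zhao converges. We consider faithfully convex programs, such as convex programs with analytic data, that have a nonempty bounded optimal set. Stationary points are computed exactly. The algorithm converges on all these problems, for all values of its parameters, if and only if $\phi'(-s)$ is positive and regularly or rapidly varying as $s\to\infty$. This condition is already forced by convergence on linear programs with one variable and two constraints, for two multiplicatively independent reduction factors. We obtain the corresponding classification for a general class of penalty and barrier functions, where one further case appears. Finally, for every strictly convex $\phi$, each accumulation point is an optimal solution with a Lorenz-maximal slack vector. We construct a single $\phi$ for which, under the Slater condition, every such solution is an accumulation point.

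## 1. Introduction

We study the convex program

$$\min f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\quad i=1,\ldots,m,\quad x\in R^n, \tag{P}$$

with continuously differentiable data. Its optimal set and optimal value are denoted by $\Omega^*$ and $f^*$. We call $s(x)=(-g_1(x),\ldots,-g_m(x))$ the slack vector of $x$.

The $l_1$ exact penalty function $f+\beta\sum_i g_i^+$ [1] is not differentiable. A common remedy [2–4] is to choose a smooth approximation $\phi(t)$ of $t^+$ and work with

$$f_{\beta,r}(x)=f(x)+r\sum_{i=1}^m\phi\left(\frac{\beta g_i(x)}{r}\right). \tag{1.1}$$

Building on Gonzaga and Castillo [3], Liu, Wang, and Zhao [4] analyze an algorithm that computes one stationary point of (1.1) per iteration, with $\phi$ taken from a large class. For convex problems they show that every accumulation point is optimal. This leaves two questions: does the sequence converge, and which solution does it select? For nonconvex problems arbitrary stationary points may jump between distant solutions, so we ask these questions only in the convex case.

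Some assumption on the data is needed, since even the central path of a $C^\infty$ convex program can diverge [5]. Convergence is known for the logarithmic barrier with analytic data [6], and for the exponential penalty in linear programming [7], with explicit rates for its entropic dual in [8]. Auslender, Cominetti, and Haddou [9] give sufficient conditions on a general penalty function for linear programs. Cominetti [10] and Champion [11] treat classes of convex functions that contain the analytic ones, under hypotheses on an asymptotic average associated with the penalty function. In the negative direction, Bolte and Pauwels [12] construct a nonseparable Legendre function with a divergent central path. Ji et al. [13] give a classification loss whose regularization path has no limiting direction. These are sufficient conditions and individual counterexamples. We know of no earlier condition on the penalty function that is both necessary and sufficient.

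In this paper we give such conditions for faithfully convex programs with a nonempty bounded optimal set. The results are as follows.

1. The algorithm of [4] converges on all these problems, for all parameter values, exactly when $\phi'(-s)$ is positive and regularly or rapidly varying. No constraint qualification is needed, and the limit belongs to a one-parameter family of centers of $\Omega^*$ (Theorem 3.7).
2. For a fixed reduction factor, convergence on all these problems under the Slater condition is equivalent to convergence on linear programs in one variable (Theorem 3.6).
3. For general penalty and barrier functions there is exactly one further convergent class. It selects by total slack and then by entropy (Theorem 3.9).
4. Under the Slater condition, we determine exactly which solutions can be accumulation points as $\phi$ ranges over all strictly convex smoothing functions (Theorem 4.2).

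The sufficiency of regular or rapid variation is in substance contained in [9–11]. So is the idea of using directions along which the data are constant. The main new point is necessity. It rests on a termwise comparison in the stationarity equation, which requires no asymptotic information about $\phi$. The passage from limits of ratios to power laws is Karamata's classical argument, and the further class is de Haan's class $\Pi$; see [14].

Section 2 introduces the smoothing functions and classifies their tails. Section 3 states the algorithm and proves the conditions for its convergence. Section 4 describes the accumulation points when these conditions fail. It ends with an analytic $\phi$ that gives convergence with the reduction factor $1/2$ but not with $1/3$.

## 2. Smoothing Functions and Their Tails

As in [4], a *smoothing function* is a function $\phi:R\to[0,\infty)$ such that

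(I) $\phi$ is convex and $C^1$, and $\phi'(0)>0$;

(II) $\phi$ has a finite limit at $-\infty$;

(III) $\phi(t)\ge t$ for $t>0$;

(IV) $\phi(t)/t\to1$ as $t\to+\infty$.

These properties give $0\le\phi'\le1$, $\int_{-\infty}^0\phi'<\infty$, and

$$t^+\le\phi(t)\le t^++\phi(0). \tag{2.1}$$

To include other penalty and barrier methods, we use a wider class. A *kernel* is a nonconstant convex $C^1$ function $\theta$ on $(-\infty,\omega)$, where $0\le\omega\le\infty$, such that $\theta'(t)\to0$ as $t\to-\infty$. If $\omega<\infty$, we also require $\theta'(t)\to\infty$ as $t\uparrow\omega$. Every smoothing function is a kernel. The *tail* of a kernel is

$$\psi(s)=\theta'(-s),\qquad s>-\omega .$$

It is continuous, nonnegative and nonincreasing, and it tends to $0$ at $+\infty$.

*Definition 2.1.* The tail has *type* $p\in[0,\infty]$ if it is positive and, as $T\to\infty$,

$$\begin{aligned}
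&\frac{\psi(\lambda T)}{\psi(T)}\to\lambda^{-p}\quad\text{for all }\lambda>0, &&\text{if }0<p<\infty,\\
&\frac{\psi(\lambda T)}{\psi(T)}\to0\quad\text{for all }\lambda>1, &&\text{if }p=\infty,\\
&\frac{\psi(T)-\psi(\lambda T)}{\ell(T)}\to\log\lambda\quad\text{for all }\lambda>0, &&\text{if }p=0.
\end{aligned} \tag{2.2}$$

In the last line $\ell(T)=\psi(T)-\psi(eT)$ is required to be positive for large $T$.

The first two cases are regular and rapid variation. In the third, $\liminf\psi(T)/\ell(T)\ge\log\lambda$ for every $\lambda$, so $\ell(T)=o(\psi(T))$. Some examples follow.

(1) The kernels $\log(1+e^t)$ and $e^t$ have tails of type $\infty$.

(2) The kernels $(t+\sqrt{t^2+4})/2$ and $-1/t$ have tails of type $2$.

(3) The kernel $-\log(-t)$ has a tail of type $1$.

(4) A tail equal to $1/\log s$ for large $s$ has type $0$.

For $T>0$ and $a,\Delta\in R^m$, put

$$H_T(a,\Delta)=\sum_{i:\,\Delta_i\ne0}\Delta_i\,\psi(Ta_i)$$

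whenever the terms are defined. Since $\psi$ is nonincreasing,

$$(T'a_i'-Ta_i)\Delta_i\ge0\ \text{ for all } i\quad\Longrightarrow\quad H_{T'}(a',\Delta)\le H_T(a,\Delta). \tag{2.3}$$

*Definition 2.2.* Let $T_k\to\infty$. A pair of distinct vectors $a,b\in(0,\infty)^m$ *oscillates along* $\{T_k\}$ if each of the inequalities

$$H_{T_k}(a,b-a)\le0,\qquad H_{T_k}(b,b-a)\ge0$$

holds for infinitely many $k$.

The pair $a,b$ oscillates along $\{cT_k\}$ exactly when $ca,cb$ oscillates along $\{T_k\}$. Thus the existence of an oscillating pair is unaffected by a constant factor $c>0$. If $\psi$ vanishes somewhere, then the pair $(1,2),(2,1)$ oscillates along every sequence.

**Lemma 2.3.** *Suppose that $q,q'>1$ and that $\log q/\log q'$ is irrational. If no pair in $R^m$ oscillates along $\{q^k\}$ or along $\{q'^k\}$, then no pair in $R^m$ oscillates along any sequence.*

*Proof.* Suppose that $a,b$ oscillates along some sequence. Put $\Delta=b-a$, $a^j=a+j\Delta/5$ and $h_j(w)=H_{e^w}(a^j,\Delta)$ for $j=0,\ldots,5$. When $\Delta_i\neq0$, the number $\log(a_i^{j+1}/a_i^j)$ is nonzero and has the sign of $\Delta_i$. Hence (2.3) gives an $\varepsilon>0$ such that

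$$h_{j+1}(w')\le h_j(w)\quad\text{whenever } |w-w'|\le\varepsilon. \tag{2.4}$$

Let $P=\log q$ and $P'=\log q'$. There is a sequence tending to infinity on which $h_0\le0$. Let $u$ be one of its accumulation points modulo $P$. By (2.4), $h_1(u+kP)\le0$ for infinitely many $k$. The pair $a^1,a^2$ does not oscillate along $\{e^uq^k\}$, so

$$h_2(u+kP)<0\quad\text{for all large }k.$$

In the same way, a sequence on which $h_5\ge0$ gives a $v$ with $h_4(v+k'P')\ge0$ for infinitely many $k'$. Using the pair $a^3,a^4$, we obtain

$$h_3(v+k'P')>0\quad\text{for all large }k'.$$

Since $P/P'$ is irrational, there are arbitrarily large $k,k'$ with $|u+kP-v-k'P'|\le\varepsilon$. This contradicts (2.4). □

**Proposition 2.4.** *Suppose that no pair in $R^2$ oscillates along any sequence. Then*

(1) *$\psi>0$, and there is a $p\in[0,\infty]$ such that $\psi(\lambda T)/\psi(T)\to\lambda^{-p}$ for all $\lambda>1$, where $\lambda^{-\infty}=0$. In particular, $\psi$ has type $p$ if $p>0$;*

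(2) *if the kernel is a smoothing function, then $p\ge1$;*

(3) *if $p=0$ and no pair in $R^4$ oscillates along any sequence, then $\psi$ has type $0$.*

*Proof.* (1) Positivity follows from the remark after Definition 2.2. Let $R^-(\lambda)$ and $R^+(\lambda)$ be the lower and upper limits of $\psi(\lambda T)/\psi(T)$. We claim that

$$R^+(\mu)\le R^-(\lambda)\quad\text{for }1<\lambda<\mu. \tag{2.5}$$

Otherwise choose $c$ with $R^-(\lambda)<c<R^+(\mu)$, and put

$$a=(1,\lambda),\qquad b=a+\tau(-c,1),\qquad \tau=\frac{\mu-\lambda}{1+c\mu}.$$

Then $b_1>0$, $b_2=\mu b_1$, and

$$H_T(a,b-a)=\tau[\psi(\lambda T)-c\psi(T)],\qquad H_T(b,b-a)=\tau[\psi(\mu b_1T)-c\psi(b_1T)].$$

The first expression is negative for arbitrarily large $T$, and the second is positive for arbitrarily large $T$. Interlacing the two sequences of values of $T$ makes $a,b$ oscillate. This proves (2.5).

By (2.5), $R^+=R^-$ at every continuity point of the monotone function $R^-$. These points form a dense subset $D$ of $(1,\infty)$. For $\lambda\in D$, write the limit as $\lambda^{-p(\lambda)}$ with $p(\lambda)\in[0,\infty]$. The limit at $\lambda^j$ is then $\lambda^{-jp(\lambda)}$. If $\lambda,\mu\in D$ and $\lambda^j\le\mu^k$ with $j,k\ge1$, monotonicity gives

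$$p(\lambda)\,j\log\lambda\le p(\mu)\,k\log\mu.$$

Letting $j\log\lambda/(k\log\mu)$ tend to $1$ gives $p(\lambda)\le p(\mu)$. By symmetry $p$ is constant on $D$. Monotonicity extends the limit to all $\lambda>1$. For finite $p$, taking reciprocals extends it to all $\lambda>0$.

(2) If $p<1$, then $2^j\psi(2^j)\to\infty$, which contradicts $\int_0^\infty\psi<\infty$.

(3) For an interval $I=[u,v]$ with $u<v$, put $\nu_w(I)=\psi(e^{w+u})-\psi(e^{w+v})$. This is positive for large $w$. Otherwise the pair $a=(e^u,e^v)$, $b=a+\tau(1,-1)$ would oscillate for small $\tau>0$.

Let $Q^-(I,J)$ and $Q^+(I,J)$ be the lower and upper limits of $\nu_w(I)/\nu_w(J)$ as $w\to\infty$. We claim that

$$Q^+(I',J')\le Q^-(I,J)\quad\text{if } I'\subset\operatorname{int}I\text{ and }J\subset\operatorname{int}J'. \tag{2.6}$$

Otherwise choose $c$ strictly between the two sides. For $I=[u,v]$ and $J=[u',v']$, put

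$$a=(e^u,e^v,e^{u'},e^{v'}),\qquad b=a+\tau(1,-1,-c,c).$$

For small $\tau>0$,

$$H_{e^w}(a,b-a)=\tau[\nu_w(I)-c\nu_w(J)],\qquad H_{e^w}(b,b-a)\ge\tau[\nu_w(I')-c\nu_w(J')].$$

So $a,b$ oscillates, a contradiction. This proves (2.6).

Since $\psi(\infty)=0$ and $p=0$, we have, as $W\to\infty$,

$$\int_W^\infty\nu_w(I)\,dw=\int_{W+u}^{W+v}\psi(e^z)\,dz\sim|I|\,\psi(e^W).$$

It follows that $Q^-(I,J)\le|I|/|J|\le Q^+(I,J)$ for all $I,J$. For intervals as in (2.6) we therefore have

$$\frac{|I'|}{|J'|}\le Q^+(I',J')\le Q^-(I,J)\le\frac{|I|}{|J|}.$$

Fixing either pair of intervals and letting the other approach it shows that $Q^\pm(I,J)=|I|/|J|$. Taking $J=[0,1]$, and $I$ with endpoints $0$ and $\log\lambda$, gives the last line of (2.2). □

**Proposition 2.5.** *Suppose that $\psi$ is strictly decreasing. Then every sequence $T_k\to\infty$ has a subsequence along which no pair, of any dimension, oscillates.*

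*Proof.* Any sequence $\{v^k\}$ in a Euclidean space has a subsequence along which, for every $\Delta$, the sign of $\Delta^Tv^k$ is eventually constant. This is clear if $v^k=0$ infinitely often. Otherwise pass to a subsequence with $v^k/\|v^k\|\to v$, which settles every $\Delta\notin v^\perp$. Then apply induction on the dimension to the projections of $v^k$ onto $v^\perp$.

Apply this fact to $v^k=(\psi(T_kc_i))_i$ for every positive rational vector $c$, and take a diagonal subsequence. Suppose that $a,b$ oscillates along it. Delete the coordinates where $a_i=b_i$, and choose a rational $c_i$ strictly between $a_i$ and $b_i$. Then

$$H_{T_k}(a,b-a)>H_{T_k}(c,b-a)>H_{T_k}(b,b-a).$$

The middle term is thus negative infinitely often and positive infinitely often, a contradiction. □

## 3. The Algorithm and the Conditions for Its Convergence

The algorithm of [4] is the following.

**Algorithm**

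*Step 0.* Choose $0<\eta_1<1<\eta_2$. Set $\beta_1=r_1=1$ and $k=1$.

*Step 1.* Compute any $x^k$ with $\nabla f_{\beta_k,r_k}(x^k)=0$.

*Step 2.* Set $r_{k+1}=\eta_1r_k$. Set $\beta_{k+1}=\beta_k$ if $x^k$ is feasible, and $\beta_{k+1}=\eta_2\beta_k$ otherwise.

*Step 3.* Increase $k$ by one and go to Step 1.

A *run* is any infinite sequence generated in this way. We use the following assumptions.

$(A_1)$ The functions $f,g_1,\ldots,g_m$ are $C^1$ and *faithfully convex* [15]. That is, each is convex, and if it is affine on a nondegenerate segment, then it is affine on the line through that segment.

$(A_2)$ The set $\Omega^*$ is nonempty and bounded.

$(A_3)$ There is an $\hat x$ with $g_i(\hat x)<0$ for all $i$.

Assumptions $(A_1)$ and $(A_2)$ hold in the rest of the paper. The Slater condition $(A_3)$ is used only where stated. Analytic convex functions and strictly convex functions are faithfully convex. If all the data are invariant along a subspace, as in [4, Example 3.10], one applies the results on its orthogonal complement.

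A finite convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [16, Corollary 8.7.1]. By $(A_2)$, this applies to

$$G=\max\{f-f^*,g_1,\ldots,g_m\}.$$

In particular, if $f$ is bounded below, as is assumed in [4], then (2.1) shows that $f_{\beta,r}$ is coercive, and so runs exist.

Given a kernel, call a sequence $\{x^k\}$ *admissible* if it is bounded, all its accumulation points lie in $\Omega^*$, and

$$\nabla f(x^k)+\gamma_k\sum_{i=1}^m\psi\big(T_ks_i(x^k)\big)\nabla g_i(x^k)=0 \tag{3.1}$$

for some $\gamma_k>0$ and $T_k\to\infty$. The next lemma follows the arguments of [4].

**Lemma 3.1.** *Every run is admissible, with $\gamma_k=\beta_k$ and $T_k=\beta_k/r_k$. Under $(A_3)$, the sequence $\{\beta_k\}$ is eventually constant. Both statements remain true if $\{r_k\}$ is any positive sequence tending to zero.*

*Proof.* Equation (3.1) is Step 1. Since $f_{\beta_k,r_k}$ is convex, $x^k$ minimizes it, and (2.1) gives

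$$f(x^k)+\beta_k\sum_i g_i(x^k)^+\le f^*+mr_k\phi(0). \tag{3.2}$$

If $\{\beta_k\}$ is bounded, then $x^k$ is eventually feasible. Suppose instead that $\beta_k\to\infty$. The function $f+\sum_i g_i^+$ is bounded below, because $f_{1,r_1}$ has a minimizer. So (3.2) gives $\sum_i g_i(x^k)^+\to0$. In both cases $\limsup G(x^k)\le0$, which proves admissibility.

Now assume $(A_3)$ and $\beta_k\to\infty$. Along a subsequence, $x^k\to\bar x\in\Omega^*$ and $g_j(x^k)>0$ for a fixed $j$. Multiply (3.1) by $(\hat x-\bar x)/\beta_k$. The objective term and the terms with $g_i(\bar x)<0$ tend to zero. For the other indices, including $j$, we have $\nabla g_i(\bar x)^T(\hat x-\bar x)\le g_i(\hat x)<0$. The upper limit of the left side is therefore at most $\phi'(0)g_j(\hat x)<0$, a contradiction. □

**Lemma 3.2.** (1) *If $x,y\in\Omega^*$ and $s(x)=s(y)=s((x+y)/2)$, then $x=y$.*

(2) *Let $\{x^k\}$ be admissible, and let $x^k\to\bar x$ along a subsequence $K$. Let $y\in\Omega^*$, $\Delta=s(y)-s(\bar x)$ and $0<t<1$. Then*

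$$H_{T_k}(s(\bar x)+t\Delta,\Delta)\le0\quad\text{for all large }k\in K. \tag{3.3}$$

*Proof.* (1) All the data are constant on $[x,y]$. If $x\neq y$, then by $(A_1)$ the whole line through $x$ and $y$ lies in $\Omega^*$, contrary to $(A_2)$.

(2) We may assume that $d=y-\bar x\ne0$. Suppose that a faithfully convex $C^1$ function $g$ is affine on $[\bar x,y]$. Then, for all $x\in R^n$ and $\tau\in R$,

$$g(\bar x)+\tau[g(y)-g(\bar x)]=g(\bar x+\tau d)\ge g(x)+\nabla g(x)^T(\bar x+\tau d-x).$$

Letting $\tau\to\pm\infty$ gives $\nabla g(x)^Td=g(y)-g(\bar x)$ for every $x$. If $g$ is not affine on $[\bar x,y]$, then $\nabla g(\bar x)^Td<g(y)-g(\bar x)$, and this strict inequality persists near $\bar x$.

Since $f$ is constant on $[\bar x,y]$, we obtain, for large $k\in K$,

$$\nabla f(x^k)^Td=0,\qquad \nabla g_i(x^k)^Td\le-\Delta_i,\quad i=1,\ldots,m.$$

Multiplying (3.1) by $d$ now gives $H_{T_k}(s(x^k),\Delta)\le0$. For each $i$ with $\Delta_i\ne0$, we have $s_i(\bar x)+t\Delta_i>0$, and the number $s_i(\bar x)+t\Delta_i-s_i(x^k)$ eventually has the sign of $\Delta_i$. Thus (2.3) yields (3.3). □

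We next define the possible limits. Let $J$ be the set of indices $i$ for which $s_i$ is not identically zero on $\Omega^*$. Put $u_p(s)=s^{1-p}/(1-p)$ for $p\ne1$ and $u_1(s)=\log s$, with $u_p(0)=-\infty$ when $p\ge1$.

*Definition 3.3.* A point $x\in\Omega^*$ is a *$p$-center* in the following cases.

(1) For $0<p<\infty$, it maximizes $U_p=\sum_{i\in J}u_p(s_i)$ on $\Omega^*$.

(2) For $p=\infty$, whenever $y\in\Omega^*$ and $s_i(y)>s_i(x)$, there is a $j$ with $s_j(y)<s_j(x)\le s_i(x)$.

(3) For $p=0$, it minimizes $\sum_i s_i\log s_i$ among the maximizers of $\sum_i s_i$ on $\Omega^*$, where $0\log0=0$.

The $1$-center is the analytic center. For $p>0$ these points are also known as $p$-fair and max-min fair allocations [17].

There is at most one $p$-center. To see this, let $x,y$ be two of them, with midpoint $z$, so that $s(z)\ge(s(x)+s(y))/2$. By Lemma 3.2(1), it is enough to show that $s(x)=s(y)=s(z)$.

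For $0<p<\infty$, the maximum of $U_p$ is finite, and the equalities follow because $u_p$ is strictly concave and strictly increasing. For $p=0$, maximality of the total slack gives $s(z)=(s(x)+s(y))/2$, and strict convexity of $s\log s$ then applies.

For $p=\infty$, suppose that $s(x)\ne s(y)$. Among the indices where these vectors differ, choose $i$ with $\min\{s_i(x),s_i(y)\}$ least, say with $s_i(x)<s_i(y)$. The index $j$ supplied by the definition contradicts this choice. So $s(x)=s(y)\le s(z)$, and the definition applied to $z$ gives equality.

**Proposition 3.4.** *Suppose that $\{x^k\}$ is admissible.*

(1) *If no pair oscillates along $\{T_k\}$, then $\{x^k\}$ converges.*

(2) *If $\psi$ has type $p\in[0,\infty]$, then $\{x^k\}$ converges to the $p$-center.*

*Proof.* (1) Let $\bar x,\bar y$ be accumulation points, and suppose that $\Delta=s(\bar y)-s(\bar x)\ne0$. Apply (3.3) with $t=1/3$ at each of the two points. After deleting the coordinates with $\Delta_i=0$, the pair

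$$s(\bar x)+\tfrac13\Delta,\qquad s(\bar x)+\tfrac23\Delta$$

oscillates along $\{T_k\}$, a contradiction. Hence $s(\bar x)=s(\bar y)$.

For the midpoint $z$ of $\bar x$ and $\bar y$, we now have $s(z)-s(\bar x)\ge0$. The absence of oscillating pairs implies $\psi>0$, so (3.3) forces $s(z)=s(\bar x)$. By Lemma 3.2(1), $\bar x=\bar y$.

(2) We show that any accumulation point $\bar x$ is a $p$-center. Fix $y\in\Omega^*$, and write $\bar s=s(\bar x)$, $\Delta=s(y)-\bar s$ and $a=\bar s+t\Delta$. Sums with a factor $\Delta_i$ run over the indices with $\Delta_i\neq0$.

(a) Let $0<p<\infty$. We may assume that $U_p(y)>-\infty$. Dividing (3.3) by $\psi(T_k)$ gives $\sum_i\Delta_ia_i^{-p}\le0$ for all $t\in(0,1)$. Thus $\sum_{i\in J}u_p(\bar s_i+t\Delta_i)$ is nonincreasing in $t$, and $U_p(\bar x)\ge U_p(y)$.

(b) Let $p=\infty$, and suppose that $\Delta_i>0$. Choose $t$ so small that the numbers $a_l$ are ordered as the pairs $(\bar s_l,\Delta_l)$ are ordered lexicographically, with ties only between identical pairs. Let $j$ minimize $a_j$ among the indices with $\Delta_j\ne0$. Then $H_{T_k}(a,\Delta)/\psi(T_ka_j)$ tends to a positive multiple of $\Delta_j$. By (3.3), $\Delta_j<0$. Hence $s_j(y)<\bar s_j\le\bar s_i$.

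(c) Let $p=0$. By (2.2),

$$H_T(a,\Delta)=\psi(T)\sum_i\Delta_i-\ell(T)\Big(\sum_i\Delta_i\log a_i+o(1)\Big).$$

Since $\ell=o(\psi)$, (3.3) gives $\sum_i\Delta_i\le0$. So $\bar x$ maximizes the total slack. If $\sum_i\Delta_i=0$, then (3.3) gives $\sum_i\Delta_i\log a_i\ge0$ for all $t\in(0,1)$. Hence $\sum_{i=1}^m a_i\log a_i$ is nondecreasing in $t$, as required. □

For the converse statements we use problems in one variable. An *interval problem* is a linear program

$$\min 0\quad\text{s.t.}\quad -a_i-x\Delta_i\le0,\quad i=1,\ldots,m,\quad x\in R,$$

where $a\in(0,\infty)^m$ and $\Delta$ has entries of both signs. It satisfies $(A_1)$–$(A_3)$, and (3.1) becomes

$$H_T(a+x\Delta,\Delta)=0. \tag{3.4}$$

**Lemma 3.5.** (1) *For each kernel and each interval problem there are $T_0$ and $t_0\ge0$ with the following property. For $T\ge T_0$, equation (3.4) has a solution, and every solution satisfies $a_i+x\Delta_i>-t_0/T$ for all $i$. For a smoothing function one can take $t_0=0$.*

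(2) *Suppose that a pair in $R^m$ oscillates along $\{T_k\}$. Then some interval problem with at most $\max\{m,2\}$ constraints has a divergent sequence of solutions of (3.4) with $T=T_k$, $k$ large.*

(3) *If in (2) the kernel is a smoothing function and $T_k=\eta_1^{-k}$, then some such interval problem has a divergent run.*

*Proof.* (1) If $\omega=0$, the inequalities hold with $t_0=0$ throughout the domain. If $\omega>0$, choose $t_0\in[0,\omega)$ with $\theta'(t_0)>0$, taking $t_0=0$ for a smoothing function. Suppose that $x>0$ and $a_i+x\Delta_i\le-t_0/T$. Then $\Delta_i<0$, and

$$H_T(a+x\Delta,\Delta)\le-|\Delta_i|\theta'(t_0)+\sum_{\Delta_j>0}\Delta_j\psi(Ta_j)<0$$

for all $T$ beyond a bound independent of $x$. The case $x<0$ is symmetric.

The left side of (3.4) is continuous in $x$. It is positive near the left end of its domain and negative near the right end. This follows from the last estimate if $\omega=\infty$, and from $\theta'(t)\to\infty$ as $t\uparrow\omega$ otherwise. So a solution exists.

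(2) Let $a,b$ be the pair, and put $\Delta=b-a$. If $\psi>0$, Definition 2.2 forces $\Delta$ to have entries of both signs. Otherwise use the pair $(1,2),(2,1)$ instead. By the intermediate value theorem, (3.4) has a solution $x\le0$ for infinitely many $k$, and a solution $x\ge1$ for infinitely many $k$. Select such solutions on two disjoint infinite sets of indices, and any solutions at the remaining indices.

(3) By (1), the solutions selected in (2) are feasible for all $k\ge k_0$. Multiply the constraints by $\eta_1^{-k_0}$. Then $x^{k_0},x^{k_0+1},\ldots$ is a run of the algorithm in which the penalty parameter always equals $1$. □

**Theorem 3.6.** *Let $\phi$ be a smoothing function, and fix $\eta_1$ and $\eta_2$. The following statements are equivalent.*

(1) *No pair oscillates along $\{\eta_1^{-k}\}$.*

(2) *Every run on every problem satisfying $(A_1)$–$(A_3)$ converges.*

(3) *Every run on every interval problem converges.*

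*Proof.* Under $(A_3)$, Lemma 3.1 gives $T_k=c\eta_1^{-k}$ for a constant $c>0$ and all large $k$. Hence (1) implies (2) by Proposition 3.4(1). Clearly (2) implies (3), and (3) implies (1) by Lemma 3.5(3). □

We can now prove the main result.

**Theorem 3.7.** *Let $\phi$ be a smoothing function. The following statements are equivalent.*

(1) *The tail $\phi'(-s)$ has type $p$ for some $p\in[1,\infty]$.*

(2) *For all $\eta_1$ and $\eta_2$, every run on every problem satisfying $(A_1)$ and $(A_2)$ converges.*

(3) *There are $\eta,\eta'\in(0,1)$, with $\log\eta/\log\eta'$ irrational, such that for $\eta_1\in\{\eta,\eta'\}$ and some $\eta_2$, every run on every interval problem with two constraints converges.*

*When these statements hold, the limit in (2) is the $p$-center.*

*Proof.* Lemma 3.1 and Proposition 3.4(2) show that (1) implies (2), and they identify the limit. Clearly (2) implies (3).

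Assume (3). By Lemma 3.5(3), no pair in $R^2$ oscillates along $\{\eta^{-k}\}$ or along $\{\eta'^{-k}\}$. By Lemma 2.3, no pair in $R^2$ oscillates along any sequence. Parts (1) and (2) of Proposition 2.4 now give (1). □

A strictly convex function that fails this test can still be used with a different sequence $\{r_k\}$.

**Corollary 3.8.** *Let $\phi$ be a strictly convex smoothing function. There is a sequence $r_k\downarrow0$, depending only on $\phi$, such that with this sequence in place of $\eta_1^{k-1}$, every run on every problem satisfying $(A_1)$–$(A_3)$ converges.*

*Proof.* By Proposition 2.5, choose $r_k\downarrow0$ so that no pair oscillates along $\{1/r_k\}$. Then apply Lemma 3.1 and Proposition 3.4(1). □

The same arguments classify general penalty and barrier functions of the form

$$f(x)+r\sum_{i=1}^m\theta\big(g_i(x)/r\big). \tag{3.5}$$

Their stationary points satisfy (3.1) with $\gamma_k=1$ and $T_k=1/r_k$. The remaining part of admissibility, namely boundedness and optimality of the accumulation points, is the usual basic result for such methods; see [9].

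**Theorem 3.9.** *Let $\theta$ be any kernel. The following statements are equivalent.*

(1) *Its tail has type $p$ for some $p\in[0,\infty]$.*

(2) *On every problem satisfying $(A_1)$ and $(A_2)$, every admissible sequence converges.*

(3) *On every interval problem with at most four constraints, every sequence of stationary points of (3.5) with $r=r_k\to0$ converges.*

*When these statements hold, the limit is the $p$-center.*

*Proof.* Proposition 3.4(2) shows that (1) implies (2), and it identifies the limit. The sequences in (3) are admissible by Lemma 3.5(1), so (2) implies (3). If (3) holds, then by Lemma 3.5(2) no pair in $R^2$ or $R^4$ oscillates along any sequence. Proposition 2.4 then gives (1). □

## 4. The Accumulation Points for a General Smoothing Function

We now drop all asymptotic conditions on the tail. For $s\in R^m$, let $L_j(s)$ be the sum of its $j$ smallest coordinates, and put $L=(L_1,\ldots,L_m)$. Each $L_j$ is concave and nondecreasing.

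Let $E$ be the set of points $x\in\Omega^*$ for which no $y\in\Omega^*$ satisfies $L(s(y))\ge L(s(x))$ and $L(s(y))\ne L(s(x))$. These are the Lorenz-maximal solutions, called equitably efficient in [18].

If $X$ is continuous, strictly concave and strictly increasing on $[0,\infty)$, then $\sum_iX(s_i(x))$ has a unique maximizer on $\Omega^*$, by Lemma 3.2(1). We denote it by $x_X$. By compactness and uniqueness, $x_X$ depends continuously on $X$ under uniform convergence on bounded sets.

**Lemma 4.1.** (1) *If $x\in E$, $y\in\Omega^*$ and $L(s(y))\ge L(s(x))$, then $y=x$.*

(2) *Every point of $E$ is a limit of points $x_X$.*

*Proof.* (1) Let $z=(x+y)/2$ and $\sigma=(s(x)+s(y))/2$. Then $L(s(z))\ge L(\sigma)\ge L(s(x))$. Since $x\in E$, these vectors are equal, and they also equal $L(s(y))$. So $s(x)$, $s(y)$ and their midpoint $\sigma$ are permutations of one another. They have the same Euclidean norm, and therefore $s(x)=s(y)$. Also $s(z)\ge\sigma$ with equal coordinate sums, so $s(z)=\sigma$. Lemma 3.2(1) gives $y=x$.

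(2) The first step is the density argument of Arrow, Barankin, and Blackwell [19]. Fix $x\in E$. For $\varepsilon>0$, let $y_\varepsilon$ maximize

$$\sum_j\log\big(L_j(s(y))-L_j(s(x))+\varepsilon\big)$$

over those $y\in\Omega^*$ for which all the arguments are positive. By (1), $y_\varepsilon\to x$ as $\varepsilon\to0$. Let $w_j>0$ be the reciprocal of the $j$th argument at $y_\varepsilon$. Moving from $y_\varepsilon$ toward any $y\in\Omega^*$, and using the concavity of $L_j\circ s$, gives

$$\sum_jw_j\big[L_j(s(y))-L_j(s(y_\varepsilon))\big]\le0.$$

Thus $\sigma=s(y_\varepsilon)$ maximizes the concave function $\Phi=\sum_jw_jL_j$ on the convex set $s(\Omega^*)-R^m_+$. Hence $\Phi$ has a supergradient $\lambda$ at $\sigma$ such that

$$\lambda^T(s(y)-\sigma)\le0\quad\text{for all }y\in\Omega^*. \tag{4.1}$$

Now $\Phi(s)$ is the minimum of $\sum_j(w_j+\cdots+w_m)s_{\pi(j)}$ over all permutations $\pi$. The minimum is attained exactly when $\pi$ sorts $s$ increasingly. So $\lambda$ is a convex combination of the corresponding weight vectors. It follows that $\lambda>0$, and that $\sigma_i<\sigma_l$ implies $\lambda_i>\lambda_l$.

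We can therefore choose a strictly concave, strictly increasing $X$ that has $\lambda_i$ as a supergradient at $\sigma_i$ for every $i$. For this, integrate a bounded, positive, strictly decreasing function with suitable jumps at the values $\sigma_i$. By (4.1), $\sum_iX(s_i(y))\le\sum_iX(\sigma_i)$ for all $y\in\Omega^*$. Hence $y_\varepsilon=x_X$. □

**Theorem 4.2.** (1) *For every strictly convex smoothing function and every problem satisfying $(A_1)$ and $(A_2)$, all accumulation points of every run lie in $E$.*

(2) *There is a strictly convex $C^\infty$ smoothing function such that, for all $\eta_1,\eta_2$ and every problem satisfying $(A_1)$–$(A_3)$, the set of accumulation points of every run equals $E$.*

*Proof.* (1) Let $\bar x$ be an accumulation point, and write $\bar s=s(\bar x)$. Suppose that some $y\in\Omega^*$ satisfies $L(s(y))\ge L(\bar s)$ and $L(s(y))\neq L(\bar s)$. Put $\Delta=s(y)-\bar s$, and number the indices so that the pairs $(\bar s_i,\Delta_i)$ are in lexicographic order. For small $t>0$, the coordinates of $a=\bar s+t\Delta$ are nondecreasing, with ties only between identical pairs. Moreover,

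$$D_j:=\sum_{i\le j}\Delta_i\ge L_j(s(y))-L_j(\bar s)\ge0,$$

and some $D_j$ is positive. With $\psi_j=\psi(Ta_j)$ and $\psi_{m+1}=0$, summation by parts gives

$$H_T(a,\Delta)=\sum_{j=1}^mD_j(\psi_j-\psi_{j+1}).$$

All the terms are nonnegative. Let $j$ be the last index at which $D_j$ is largest. Either $j=m$, or $\Delta_{j+1}<0\le\Delta_j$ and hence $a_j<a_{j+1}$. In both cases the $j$th term is positive. So $H_T(a,\Delta)>0$ for every $T$, contrary to (3.3).

(2) Consider the continuous, positive, strictly decreasing functions on $[0,\infty)$, with uniform convergence on bounded sets. Choose a dense sequence $\chi_1,\chi_2,\ldots$ in this set, consisting of $C^\infty$ functions with negative derivative, in which each member occurs infinitely often. For $j\ge2$, put

$$z_j=j^{3/2},\qquad \tau_j=e^{z_j},\qquad B_j=\big[\tau_je^{-\sqrt j/2},\ \tau_je^{\sqrt j/2}\big].$$

These intervals are disjoint and lie in $(1,\infty)$. Define $\psi(s)=1/(1+e^s)$ for $s\le1$, and

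$$\psi(s)=c_j\chi_l(s/\tau_j)\quad\text{for }s\in B_j,\quad 2^l\le j<2^{l+1}.$$

Choose the constants $c_j>0$ successively, so small that the values on $B_j$ lie below all earlier values and $c_j\chi_l(0)\tau_{j+1}\le2^{-j}$. Fill the gaps so that $\psi$ is $C^\infty$ and strictly decreasing. Then $\int_0^\infty\psi<\infty$, and

$$\phi(t)=1+\int_{-t}^\infty\psi(s)\,ds$$

is a strictly convex smoothing function. Property (III) holds because $\int_0^\infty(1-\psi(-s))\,ds=\log2<1$.

Consider a run on a problem satisfying $(A_1)$–$(A_3)$. By Lemma 3.1, $\log T_k=u+kP$ for some $u$ and all large $k$, where $P=-\log\eta_1$. Fix $0<\varepsilon<P$. Across the block $2^l\le j<2^{l+1}$, the increments $z_{j+1}-z_j$ grow by an amount that tends to infinity with $l$, in steps that tend to zero. So for large $l$ the block contains more than $2P/\varepsilon+1$ consecutive indices whose increments lie in $(\varepsilon/2,\varepsilon)$ modulo $P$. Over these indices $z_j$ goes around the circle $R/P\mathbb Z$ in steps shorter than $\varepsilon$. Hence every sufficiently late block contains a $z_j$ within $\varepsilon$ of $u+P\mathbb Z$.

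Fix a member $\chi$ of the dense sequence, with primitive $X$. By the preceding paragraph, there are a subsequence $K$ and indices $j(k)\to\infty$, all in blocks that use $\chi$, such that $T_k/\tau_{j(k)}\to1$ along $K$. Therefore, along $K$,

$$\psi(T_ka)/c_{j(k)}\to\chi(a)\quad\text{for every }a>0.$$

Let $\bar x$ be an accumulation point of $\{x^k\}_{k\in K}$. For $y\in\Omega^*$, $\Delta=s(y)-s(\bar x)$ and $0<t<1$, (3.3) gives

$$\sum_i\Delta_i\,\chi(s_i(\bar x)+t\Delta_i)\le0.$$

Integrating over $t$ shows that $\bar x=x_X$.

The set of accumulation points is closed. By density, it contains $x_X$ whenever $X'$ is continuous, positive and strictly decreasing. Approximating a general $X$ by $\varepsilon^{-1}\int_s^{s+\varepsilon}X$ shows that it contains every $x_X$. By Lemma 4.1(2) it contains $E$, and part (1) gives equality. □

Theorem 3.7 identifies the smoothing functions that work for every problem in our class. Theorem 4.2 also identifies the problems that work for every strictly convex smoothing function.

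**Corollary 4.3.** *Suppose that $(A_1)$–$(A_3)$ hold and that $f$ is bounded below. Then all runs converge, for every strictly convex smoothing function, if and only if some $x\in\Omega^*$ satisfies $L(s(x))\ge L(s(y))$ for all $y\in\Omega^*$.*

*Proof.* Runs exist, so by Theorem 4.2 the first condition means that $E$ is a single point. For every $y\in\Omega^*$ there is an $x\in E$ with $L(s(x))\ge L(s(y))$, obtained by maximizing $\sum_jL_j\circ s$ over $\Omega^*$ subject to this inequality. Hence, if $E$ is a single point, that point has the stated property. The converse follows from Lemma 4.1(1). □

The last example shows that one reduction factor is not enough in Theorem 3.7(3).

*Example 4.4.* Consider

$$\phi(t)=3\sum_{j=1}^\infty2^{-j}\log\big(1+e^{t/2^j}\big).$$

This is a convex combination, with weights $3\cdot4^{-j}$, of the rescaled functions $2^j\log(1+e^{t/2^j})$. It is analytic and strictly convex, and it satisfies (I)–(IV). For $a>0$, its tail satisfies

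$$4^k\psi(2^ka)\longrightarrow\Psi(a):=3\sum_{j\in\mathbb Z}\frac{4^{-j}}{1+e^{a/2^j}}.$$

A pair $a,b$ oscillating along $\{2^k\}$ would give

$$\sum_i(b_i-a_i)\Psi(a_i)\le0\le\sum_i(b_i-a_i)\Psi(b_i).$$

This is impossible because $\Psi$ is strictly decreasing. By Theorem 3.6, with $\eta_1=1/2$ every run on every problem satisfying $(A_1)$–$(A_3)$ converges.

On the other hand, $\Psi(2a)=\Psi(a)/4$. If $\psi$ had a type in $[1,\infty]$, that type would be $2$, and $a^2\Psi(a)$ would be constant. With $z=2+2\pi\mathrm i/\log2$, the integral $\int_1^2a^{z-1}\Psi(a)\,da$ would then vanish. In fact,

$$\int_1^2a^{z-1}\Psi(a)\,da=3\int_0^\infty\frac{s^{z-1}}{1+e^s}\,ds=3(1-2^{1-z})\Gamma(z)\zeta(z)=\frac32\Gamma(z)\zeta(z)\ne0.$$

So statement (1) of Theorem 3.7 fails. Consequently, for every $\eta_1$ with $\log\eta_1/\log2$ irrational, for instance $\eta_1=1/3$ or $\eta_1=1/10$, there is a linear program with one variable and two constraints on which the unique run of the algorithm diverges.
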